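# A 0.432-Approximation for Connected Submodular Function Maximization With Any Fixed Hop Parameter

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how to choose $K$ nodes that induce a connected subgraph and maximize a monotone submodular function $f$, where $f$ is additive on any two sets at least $h$ hops apart. Wang et al. obtained the approximation ratio $\frac{1-1/e}{2h+2}$, which is about $0.105$, $0.079$ and $0.063$ for $h=2,3,4$. For every fixed $h$ and fixed $\epsilon>0$, we give a deterministic polynomial-time algorithm with ratio $\frac{1-e^{-2}}{2}-\epsilon\approx 0.432-\epsilon$. The ratio does not depend on $h$, and it applies in particular to the budgeted connected dominating set problem. The exponent of the running time depends on $h$ and $\epsilon$ and is very large. When $h$ is part of the input, a second algorithm, which uses a recent orienteering result, achieves the ratio $\Omega(1/\log(h+1))$ in polynomial time.**

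***Index Terms*— Submodular function maximization, connectivity constraint, budgeted connected dominating set, primal-dual method, approximation algorithms.**

## I. Introduction

Many deployment tasks ask for a valuable network that must also be connected. Suppose that $K$ unmanned aerial vehicles (UAVs) are sent to restore communication after a disaster. Their candidate positions form a graph $G$, in which two positions are adjacent if UAVs placed there can communicate. The number of users served from a set $S$ of positions is a monotone submodular function $f(S)$. The goal is to maximize $f(S)$ over the connected sets of $K$ positions.

The objective in such tasks is local, since distant UAVs share no users. Xu et al. [2] and Wang et al. [1] model this by a hop parameter $h$: the values of two sets add up whenever the sets are at least $h$ hops apart. In UAV deployment, $h$ is 2, 3 or 4. The budgeted connected dominating set problem [3], in which $f(S)$ counts the nodes dominated by $S$, has $h=3$. For these values of $h$, the best earlier ratio known to us is $\frac{1-1/e}{2h+2}$ [1]. We show that for fixed $h$ the ratio need not decrease with $h$.

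### A. Novelty

The algorithms in [1], [2], [3] assign profits greedily to single nodes, find a tree of large profit, and rely on a decomposition into subtrees to meet the budget. Each profitable node may need $h-1$ extra edges, and the decomposition loses a further factor. We make three changes.

First, profits are assigned to connected *pieces* that are much larger than $h$, so that reaching a nearby piece has negligible cost. Second, pieces are joined by small connected sets, called *links*, whose cost is discounted by half of their own value. Locality lets us collect these discounts without counting any value twice. Third, we do not decompose the final tree. We transform a small tree into a large one in small steps and stop at the budget.

Several ingredients come from earlier work. Charging the optimum to nearby greedy profits is due to Khuller et al. [3]. Cervenjak et al. [10] select subtrees greedily to amortize connecting paths. Our primal-dual subroutine is the moat growing of [5], [6]. The search for a threshold multiplier follows Garg [7] and Paul et al. [8], and guessing a few nodes spread over the optimal tree follows Arora and Karakostas [9].

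### B. Contributions

For fixed $h$ and $\epsilon$, Theorem 1 gives the ratio $\frac{1-e^{-2}}{2}-\epsilon$ in deterministic polynomial time. For small $\epsilon$, this improves the ratio of [1] by factors above $4.1$, $5.4$ and $6.8$ when $h=2,3,4$. For comparison, no constant ratio above $1-1/e$ is possible for $h\ge2$ unless P = NP, because complete graphs encode maximum coverage [12].

Theorem 2 allows $h$ to be part of the input, and improves the order of the ratio from $1/h$ to $1/\log(h+1)$.

Both results are worst-case guarantees. The first algorithm is far slower than that of [1], and we make no claim about practical performance.

Section II gives preliminaries. Sections III and IV present the two algorithms. Section V discusses related work, and Section VI concludes.

## II. Preliminaries

### A. Problem Definition

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes. Let $f:2^V\to\mathbb Z_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$, given by a value oracle. Write $f(A\mid U)=f(A\cup U)-f(U)$ and $x^+=\max\{x,0\}$.

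Let $h\geq 1$ be an integer. Two node sets *touch* if some node of one is fewer than $h$ hops in $G$ from some node of the other. As in [1], we assume *partial additivity*:
$$f(A\cup B)=f(A)+f(B)\quad\text{if $A$ and $B$ do not touch.}\tag{1}$$

Given $K\le n$, the *connected submodular function maximization problem* asks for a connected set of $K$ nodes with maximum value. Let $S^*$ be an optimal set, $T^*$ a spanning tree of $G[S^*]$, and $OPT=f(S^*)$. We may assume $OPT>0$. It suffices to find a connected set of at most $K$ nodes, since it can be extended without losing value.

### B. Three Elementary Lemmas

The first lemma adapts the charging argument of [3] from nodes to sets.

**Lemma 1:** Let $P_1,\dots,P_m\subseteq V$, $U_k=P_1\cup\dots\cup P_k$, and $p_j=f(P_j\mid U_{j-1})$.

(i) For every index set $I$, $f(\bigcup_{j\in I}P_j)\ge\sum_{j\in I}p_j$.

(ii) For every $A\subseteq S^*$ and every $k$,
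$$\sum_{j\le k:\ P_j\text{ touches }S^*}p_j\ \ge\ f(A)-f(A\mid U_k).$$

*Proof:* Part (i) follows from submodularity. For (ii), let $I$ consist of the indices $j\le k$ for which $P_j$ does not touch $S^*$. By (i), (1) and monotonicity,
$$f(A)+\sum_{j\in I}p_j\le f(A\cup U_k)=f(A\mid U_k)+\sum_{j\le k}p_j.\qquad\blacksquare$$

**Lemma 2:** (i) For an integer $k\ge1$, the edges of a tree with at least $k$ edges can be partitioned into subtrees, each with at least $k$ and fewer than $3k$ edges.

(ii) In a tree with at most $k$ leaves, at most $k$ nodes have degree three or more, and any $x$ nodes have total degree at most $2x+k$.

*Proof:* For (i), root the tree. While at least $3k$ edges remain, take a deepest node with at least $k$ edges below it. Each of its child branches has at most $k$ edges, so some of them together have between $k$ and $2k-1$ edges. Remove these as one part. The final remainder is the last part.

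Part (ii) holds because, in a tree with at least two nodes, $\sum_v(\deg v-2)^+$ is the number of leaves minus two. ∎

**Lemma 3:** Let $\Gamma$ be a connected simple graph with $k\ge1$ terminals, in which every non-terminal is a cut node. After discarding at most $6k$ non-terminals, the remaining non-terminals induce a forest and are not adjacent to any terminal.

*Proof:* Fix a spanning tree. Its leaves are terminals. Call a node *special* if it is a terminal or has tree degree at least three. By Lemma 2(ii), there are at most $k$ special non-terminals, and the special nodes have total tree degree at most $5k$. Discard the non-terminals that are special or are tree neighbors of special nodes.

Suppose that a remaining non-terminal $x$ has a non-tree edge $xy$. Let $x'$ follow $x$ on the tree path to $y$. Then $x'$ is a non-terminal of tree degree two, and both its tree edges lie on the cycle closed by $xy$. So $x'$ is not a cut node, a contradiction. Hence the remaining non-terminals have only tree edges, which proves both claims. ∎

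### C. A Related Procedure: Moat Growing

Let $H$ be a multigraph with node set $N$. A *weighting* gives each node a prize $q(v)\ge0$ and each edge a cost $c(g)\ge0$. We use the following form of the procedure in [5], [6].

Each node has a *balance*, initially $q(v)$. Each set $M\subseteq N$ has a variable $y_M$, initially zero. The *load* of an edge $g$ is the sum of $y_M$ over the sets $M$ containing exactly one end of $g$. The edge is *tight* if its load is $2c(g)$. The components of the tight edges are *clusters*, and a cluster is *active* if its total balance is positive.

As time passes, every active cluster $M$ raises $y_M$ at unit rate. Its nodes pay for the increase in proportion to their balances. The procedure stops when there is only one cluster or no active cluster. Let $\Pi$ be the total balance left. The sets with $y_M>0$ are *moats*. They are proper subsets of $N$ and form a laminar family. No load exceeds $2c(g)$.

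We need to record how ties are broken. A *schedule* $\sigma$ is a list of events acting on a forest whose components are flagged on or off. Initially the components are the singletons, all on. An event does one of two things:

- it adds an edge between two components and flags the new component on; or
- it switches an on component off, in which case that node set is called *dead*.

The list ends as soon as the forest is connected or all components are off.

The schedule is *valid* for a weighting if one can insert a waiting period, possibly of length zero, before each event so that the following holds. The on components grow and pay during the waiting periods, no load exceeds $2c(g)$, and no component has negative balance. Moreover, each edge is tight when added, and each component has zero balance when switched off.

Direct simulation finds a valid schedule with at most $3|N|$ events. During a waiting period of positive length, an on component has positive balance and no tight edge leaves it. So the on components are exactly the active clusters. Consequently, *all valid schedules reproduce the same moats, balances and value $\Pi$*.

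If $\Pi>0$, a valid schedule ends with a spanning tree. Starting from this tree, repeatedly delete the nodes of a dead set that has exactly one tree edge leaving it, using a fixed rule to choose the set. The resulting tree $X(\sigma)$ depends only on $\sigma$.

## III. Approximation Algorithm With a Fixed Hop Parameter

Let $\beta=1-e^{-2}$. Let $\delta\le1/10$ be a small parameter with $1/\delta$ an integer. In this section, $O(\cdot)$ hides only absolute constants.

### A. Basic Idea of the Algorithm

Put a price $\mu$ on each unit of budget. We build an auxiliary graph in which a greedy piece earns its marginal value minus its price, and a link costs its price minus half of its value.

Moat growing charges the optimal tree twice its cost. Where $T^*$ has low value per node, the doubled discounts of the links recover its whole value. Where it has high value per node, links are essentially free. There we can afford greedy pieces of twice the size used by $T^*$, and these recover a $1-e^{-2}$ fraction of the value. Up to small errors, this gives $\Pi\ge\beta\,OPT-2\mu K$.

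We then lower $\mu$, starting near $\beta\,OPT/(2K)$, until the computed tree crosses the budget. At the crossing we extract a feasible set of value about $\mu K+\Pi\ge\beta\,OPT/2$.

### B. Approximation Algorithm

**Guesses.** Put $\ell_a=h\delta^{-(a+1)}$ for $0\le a\le\delta^{-2}$, and $K_0=\ell_{\delta^{-2}}/\delta$. If $K\le K_0$, solve the problem by enumeration. Otherwise try all combinations of:

- an index $0\le a<\delta^{-2}$;
- a nonempty set $W\subseteq V$ with $|W|\le1/\delta$;
- a price $\mu_0=k\delta f_{\max}/K$, where $k\in\{1,\dots,K/\delta\}$ and $f_{\max}=\max_v f(\{v\})$.

Write $\ell=\ell_a$ and $L=\ell_{a+1}$, so that
$$h\le\delta\ell,\qquad \ell=\delta L,\qquad L\le\delta K.\tag{2}$$
Let $V'$ be the set of nodes within $6\delta K$ hops of $W$. The *size* of a node set $Z$ is $s(Z)=|Z|+h$.

**Pieces.** A *candidate* is a connected set $P\subseteq V'$ with $L\le|P|\le3L$. In the notation of Lemma 1, repeatedly choose a candidate $P_j$ that maximizes $\rho_j=f(P_j\mid U_{j-1})/s(P_j)$, as long as the maximum is positive. This gives *pieces* $P_1,\dots,P_m$, where $m\le n$ and $\rho_1\ge\dots\ge\rho_m$. Put $\rho_0=\infty$ and $\rho_{m+1}=0$.

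**The auxiliary graph.** The multigraph $H$ has the nodes of $V'$ and one further node for each piece. It has two kinds of edges.

- A *spoke* joins the node $P_j$ to each $v\in P_j$.
- For each connected $Z\subseteq V$ with $|Z|\le4\ell$ and each two distinct nodes $u,v\in Z\cap V'$, a *link* with node set $Z$ joins $u$ and $v$.

Pieces have size between $L$ and $4L$. Links have size at most $5\ell$.

For $\rho_{i+1}\le\mu\le\rho_i$, define the *standard weighting* $(q^{i,\mu},c^{i,\mu})$ as follows. The pieces $P_1,\dots,P_i$ are *open*. An open piece has prize
$$p_j-\mu s(P_j)+90\mu\ell,$$
and its spokes cost zero. All other nodes have prize zero. Each spoke of a piece $P_j$ that is not open costs $\mu s(P_j)$. A set $Z$ is *blocked* if it touches an open piece. A link with node set $Z$ costs
$$\begin{cases}\mu s(Z),&\text{if $Z$ is blocked},\\ \big(\mu s(Z)-f(Z)/2\big)^+,&\text{otherwise.}\end{cases}$$

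**A path of weightings.** Start with $\mu=\mu_0$ and $i=|\{j:\rho_j>\mu_0\}|$, and lower $\mu$ to $\mu_0/2$. Whenever $\mu=\rho_{i+1}$, hold $\mu$ fixed and open $P_{i+1}$ in two stages. First move its prize and spoke costs linearly to their new values. Then raise the link costs linearly to their new values, and increase $i$.

This traces a continuous polygonal path of weightings. Its number of corners is polynomial in the size of $H$. Every weighting $(q,c)$ on the path, with price $\mu$, has two properties.

- **(W1)** Some standard weighting with price $\mu$ has prizes at most $q$ and costs at least $c$.
- **(W2)** For some standard weighting $(q^{i,\mu},c^{i,\mu})$, we have $q=q^{i,\mu}$ and $c\ge c^{i,\mu}$, except at $P_{i+1}$ and its spokes. Also $q(P_{i+1})\le90\mu\ell$.

Indeed, during the opening of $P_{i+1}$, (W2) holds with index $i$. Property (W1) holds with index $i$ in the first stage and $i+1$ in the second.

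**From trees to node sets.** Pieces and links are called *objects*. A family of objects is *connected* if the graph joining its touching objects is connected. Its size $s(\mathcal F)$ is the sum of the sizes of its objects, and $f(\mathcal F)$ is the value of their union. The union of a connected family extends to a connected set of at most $s(\mathcal F)$ nodes: join touching objects by shortest paths along a spanning tree.

Let $Y$ be a tree of $H$ that contains a piece. Its objects form a connected family. Using a fixed rule, delete links one at a time for as long as the family can be kept connected. Call the result $R(Y)$. The tree $Y$ is *small* if $s(R(Y))\le K$, and *large* otherwise. A schedule $\sigma$ is small or large according to $X(\sigma)$.

---

**Algorithm 1** Algorithm for a fixed hop parameter

1. If $K\le K_0$, return an optimal set found by enumeration.
2. For each guess $(a,W,\mu_0)$, build $H$ and the path of weightings. Compute a valid schedule at every corner, including both ends. Abandon the guess if a weighting with $\Pi=0$ is ever met.
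   - *Case 1: the first schedule is large.* Build the sequence of trees in Lemma 8(i).
   - *Case 2: the first and last schedules are small.* Record $R(X(\sigma))$ for the last schedule $\sigma$.
   - *Case 3: the first is small and the last is large.* Apply Lemma 6, and build the sequence in Lemma 8(ii) from the small tree to the large one.

   In Cases 1 and 3, take a small tree in the sequence whose successor is large. Record the family given by Lemma 9(ii).
3. Return the best recorded family, extended to a connected set of $K$ nodes.

---

### C. Algorithm Analysis

Assume $K>K_0$. We first identify a good guess.

Order $S^*$ arbitrarily and give each node its marginal value. Move that value to one incident edge of $T^*$. This defines edge weights $w$ with $w(T^*)=OPT$. By Lemma 1(i), $w(Q)\le f(V(Q))$ for every edge set $Q$ of $T^*$.

Apply Lemma 2(i) repeatedly, from the largest scale down. This gives nested partitions $\mathcal Q_a$ of $T^*$ into subtrees, where each $Q\in\mathcal Q_a$ has $\ell_a\le|Q|<3\ell_a$ edges. Define
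$$E_a(\mu)=\sum_{Q\in\mathcal Q_a}\big(2\mu|Q|-w(Q)\big)^+.$$

**Lemma 4:** There are guesses $a$ and $W\subseteq S^*$ such that $S^*\subseteq V'$ and
$$E_a(\mu)\le E_{a+1}(\mu)+4\delta\,OPT\qquad\text{for all }0\le\mu\le OPT/K.\tag{3}$$

*Proof:* Partition $T^*$ by Lemma 2(i) with $k=\lceil\delta K\rceil$, and let $W$ contain one node of each part. Then $|W|\le1/\delta$ and $S^*\subseteq V'$.

Consider the $1/\delta$ positive multiples of $\delta\,OPT/K$ up to $OPT/K$. At each of these prices, $E_a$ lies in $[0,2\,OPT]$ and is nonincreasing in $a$. So the differences $E_a-E_{a+1}$, summed over these prices and all $a<\delta^{-2}$, total at most $2\,OPT/\delta$. For some $a$, the difference is therefore at most $2\delta\,OPT$ at each of these prices. Both functions are nondecreasing in $\mu$ with slope at most $2K$, and (3) follows. ∎

**Lemma 5:** There is an absolute constant $C_0>0$ with the following property. If $a$ and $W$ are as in Lemma 4 and $\mu_0K\le OPT$, then every weighting on the path, with price $\mu$, satisfies
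$$\Pi\ge\beta\,OPT-2\mu K-C_0\delta\,OPT.$$

*Proof:* We first find a tree $T$ of $H$ that contains $W$ and satisfies
$$q(T)-2c(T)\ge\beta\,OPT-2\mu K-O(\delta)OPT.\tag{4}$$
By (W1), it suffices to do so for a standard weighting. Call the members of $\mathcal Q_a$ *fine parts* and those of $\mathcal Q_{a+1}$ *coarse parts*. Let $\mathcal N$ be the set of open pieces that touch $S^*$, and put $k=|\mathcal N|+|W|$.

*Construction of $T$.* Form a graph on the nodes of $S^*$, the fine parts, and the pieces in $\mathcal N$. Join each fine part to its own nodes and to the pieces of $\mathcal N$ that it touches. This graph is connected.

For each blocked fine part, select one edge to a piece. The selected edges form a forest. Extend it to a spanning tree, and repeatedly remove leaves outside $\mathcal N\cup W$. The remaining tree has at most $k$ leaves.

Call a remaining fine part *exceptional* if it is blocked or has degree at least three. By Lemma 2(ii), the pieces have total degree at most $3k$, so at most $3k$ blocked parts remain. Hence there are at most $4k$ exceptional parts, and their total degree is at most $9k$.

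Replace each exceptional part $F$ by one of its nodes $x_F$. A tree edge from $F$ to a node of $F$ is replaced by at most one link. A tree edge from $F$ to a piece is replaced by at most one link and a zero-cost spoke. This is possible because a shortest path from $x_F$ to the piece has at most $3\ell+h\le4\ell$ nodes. These links cost at most $45k\mu\ell$ in total.

Every other remaining fine part $F$ is unblocked and has exactly two neighbors, both in $S^*$. Replace it by the link between them with node set $V(F)$. Twice the cost of this link is at most $(2\mu|F|-w(F))^++2\mu(h+1)$.

Let $T$ be a spanning tree of the resulting connected subgraph of $H$. There are at most $K/\ell$ fine parts, and $\mu\ell|W|\le\delta\,OPT$. By (2) and (3),
$$2c(T)\le90\mu\ell|\mathcal N|+E_{a+1}(\mu)+O(\delta)OPT.\tag{5}$$

*Prize of $T$.* Call a coarse part $Q$ *heavy* if $w(Q)>2\mu|Q|$, and *light* otherwise. Let $A$ be the union of the node sets of the heavy parts, $w_A$ their total weight, and $s_A$ the total size of their node sets.

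Fix $\rho\ge\mu$. The pieces with $\rho_j>\rho$ are open and form a prefix of the greedy order. Let $U$ be their union. The node set of each coarse part is a candidate, so the greedy rule and submodularity give $f(A\mid U)\le\rho s_A$. By Lemma 1(ii),
$$\sum_{P_j\in\mathcal N:\ \rho_j>\rho}p_j\ \ge\ w_A-\rho s_A.$$
For an open piece, $p_j-\mu s(P_j)=p_j\int_\mu^{\rho_j}\mu\rho^{-2}\,d\rho$. Therefore
$$q(T)-90\mu\ell|\mathcal N|\ \ge\ \int_\mu^{e^2\mu}(w_A-\rho s_A)\frac{\mu}{\rho^2}\,d\rho\ =\ \beta w_A-2\mu s_A.\tag{6}$$
We also have
$$s_A\le\sum_{Q\text{ heavy}}|Q|+O(\delta)K,\qquad E_{a+1}(\mu)=2\mu\sum_{Q\text{ light}}|Q|-(OPT-w_A).$$
Together with (5), (6) and $\beta\le1$, these prove (4).

*Bound on $\Pi$.* The prize of a node is either left over or spent on moats containing that node. So $q(T)$ is at most $\Pi$ plus the sum of $y_M$ over the moats that meet $T$. The moats that meet $T$ without containing it load edges of $T$, and contribute at most $2c(T)$.

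The moats containing $T$ form a chain of proper subsets of $N$, so some node $x$ lies outside all of them. There is a path in $H$ from $x$ to $W$ of cost $O(\delta)\mu K$. To see this, take a spoke if $x$ is a piece, and then follow a shortest path of $G$ to $W$. That path lies in $V'$ and can be cut into at most $6\delta K/\ell+1$ links. Every moat containing $T$ loads this path, so these moats contribute $O(\delta)OPT$.

Thus $\Pi\ge q(T)-2c(T)-O(\delta)OPT$, and (4) completes the proof. ∎

The next four lemmas hold for every guess. In them, "polynomial time" refers to the encoding length of $G$, $H$ and the weightings.

**Lemma 6:** Suppose that the schedule at the start of the path is small and the schedule at its end is large. In polynomial time, one can find a weighting on the path at which either $\Pi=0$, or both a small and a large schedule are valid.

*Proof:* Stop if $\Pi=0$ is ever met. Otherwise some segment has a small schedule at one end and a large schedule at the other. Parametrize it by $z\in[0,1]$.

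For a fixed schedule $\sigma$, validity is a linear system in $z$ and the waiting periods. So the values of $z$ at which $\sigma$ is valid form a closed interval $J_\sigma$. Its endpoints have denominators at most $2^b$, for a polynomial bound $b$ independent of $\sigma$.

Bisect $2b+1$ times, always keeping a small schedule $\sigma_1$ at one end and a large schedule $\sigma_2$ at the other. If $J_{\sigma_1}$ and $J_{\sigma_2}$ were disjoint, two distinct endpoints would differ by less than $2^{-2b}$, which is impossible. Linear programming finds a common point. ∎

For Lemmas 7 and 8, fix a weighting with $\Pi>0$. For a valid schedule $\sigma$, let $\mathcal M(\sigma)$ be the laminar family of all components that occur in it. This family contains the singletons, all moats, and $N$. Each member meets any subtree of $X(\sigma)$ in a connected or empty set.

For $M\in\mathcal M(\sigma)$, let $\operatorname{core}(M)$ consist of its nodes that have positive balance when $M$ is formed. The cores of the moats and of $N$ are nonempty and do not depend on $\sigma$. We use three facts.

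- **(C1)** For a node set $Y$, $q(Y)$ is at least the sum of $y_M$ over the moats with $\operatorname{core}(M)\subseteq Y$. If $\operatorname{core}(N)\subseteq Y$, we may add $\Pi$ to this bound.
- **(C2)** If $M\subsetneq M'$ and $M$ is dead, then $\operatorname{core}(M')\cap M=\emptyset$.
- **(C3)** If $M\subseteq M'$ and $\operatorname{core}(M')$ meets $M$, then $\operatorname{core}(M)\subseteq\operatorname{core}(M')$.

Fact (C1) holds because a moat is paid for by its core. Fact (C2) holds because balances never rise. Fact (C3) holds because balances within $M$ keep their proportions once $M$ is formed.

Fix $r\in\operatorname{core}(N)$ and root all trees at $r$. The node $r$ is a piece, lies in no dead set, and is always in an active cluster. An *exit* of a set $M$ in a tree is an edge from a parent in $M$ to a child outside $M$.

Let $B\ni r$ be a subtree of $X(\sigma)$. Call $M\in\mathcal M(\sigma)$ *unfinished in $B$* if it meets $B$ and either $\operatorname{core}(M)\not\subseteq B$, or $M$ is dead and has no exit in $B$.

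**Lemma 7:** No set is unfinished in $X(\sigma)$. Moreover, one can compute in polynomial time subtrees $\{r\}=B_1\subset\dots\subset B_k=X(\sigma)$, each obtained from the previous one by adding a leaf, such that all sets unfinished in $B_j$ contain a common node $v_j\in B_j$.

*Proof:* If pruning removes a node of $\operatorname{core}(M)$, then by (C2) it removes all of $M$. A dead set that meets the tree and has no exit would have been pruned. This proves the first claim.

We now delete leaves from $X(\sigma)$. We maintain that the unfinished sets share a node of the current tree $B$ and have no exits in it.

Suppose $B\ne\{r\}$. The unfinished sets form a chain. Let $M_0$ be the smallest, or $M_0=N$ if there is none. Any non-singleton member of $\mathcal M(\sigma)$ was formed from two components. If it meets $B$ and has no exit, then so does one of the two: take the only one that meets $B$, or else the one farther from $r$.

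Descending in this way from $M_0$, we reach a leaf $x\ne r$ such that no member $M$ with $x\in M\subseteq M_0$ has an exit. Delete $x$, and let $u$ be its parent. Consider a set $M$ that is unfinished in $B-x$.

If $x\notin M$, then $M$ was not unfinished in $B$. So it has just lost its only exit $ux$. It therefore contains $u$ and has no exit.

If $x\in M$, then $u\in M$, because $B\cap M$ is connected. If $M\subseteq M_0$, or if $M$ was already unfinished, then it has no exit. The only other possibility is that $M\supsetneq M_0$ and $x\in\operatorname{core}(M)\subseteq B$. In that case $M_0$ is not dead by (C2), and $\operatorname{core}(M_0)\subseteq B$ by (C3). This contradicts that $M_0\neq N$ is unfinished.

The invariant thus holds with common node $u$. Reversing the deletions gives the sequence. ∎

Say that a tree $Y'$ *follows* a tree $Y$ if $Y'$ is a subgraph of $Y$ together with at most one new edge incident with $Y$.

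**Lemma 8:** Let $\sigma_1$ and $\sigma_2$ be valid for the same weighting with $\Pi>0$. In polynomial time, one can compute sequences of trees containing $r$, each tree following its predecessor,

(i) from $\{r\}$ to $X(\sigma_2)$, with $q(Y)-c(Y)\ge0$ for every tree $Y$;

(ii) from $X(\sigma_1)$ to $X(\sigma_2)$, with $q(Y)-c(Y)\ge\Pi$ for every tree $Y$.

*Proof:* Take $B_j$ and $v_j$ from Lemma 7 for $\sigma_2$. For a time $t$ before the procedure stops, let $I_t$ be the set of nodes outside the active clusters. It is the union of the off components of $\sigma_2$ at that time.

Consider a tree $Y$ of tight edges that has $B=B_j$ as a subtree. Suppose that its node set is $V(B)\cup A$, and that:

- **(A1)** for each moat $M$, the set $A\cap M$ lies in one component of $Y[M]$;
- **(A2)** each moat that meets $A$ has its core in $A$;
- **(A3)** for each $t$, every component of $Y[I_t]$ disjoint from $B$ has an exit.

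*Claim.* Such a tree has $q(Y)-c(Y)\ge0$. If it contains $\operatorname{core}(N)$, then $q(Y)-c(Y)\ge\Pi$.

To prove the claim, put $v=v_j$ and fix $t$. Partition $Y$ into *active parts*, the components of $Y[M]$ for the active clusters $M$, and *inactive parts*, the components of $Y[I_t]$.

First, an inactive part $C$ with $v\notin C$ has degree at least two. It has a parent edge because $r\notin I_t$. If it is disjoint from $B$, it has an exit by (A3). Otherwise, among the off components that meet $B\cap C$, choose one whose top node in $B$ is deepest. Its intersection with $B$ lies in $C$, so it avoids $v$ and has an exit in $B$. By the choice of the component, this edge is an exit of $C$.

Second, the active parts that avoid $v$ belong to distinct moats, whose cores lie in $Y$. Indeed, for an active cluster $M$, the graph $Y[M]$ has at most two components, one containing $B\cap M$ and one containing $A\cap M$. If $M$ meets $B$ and avoids $v$, its core lies in $B$, and (A2) then forces a single component. In all other cases, only the component containing $A\cap M$ can avoid $v$, and (A2) supplies the core.

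Let $k_1$ active parts and $k_2$ inactive parts avoid $v$. Contracting all parts gives a tree with $k_1+k_2$ edges. The active parts therefore have total degree at most $2(k_1+k_2)-2k_2=2k_1$. This total degree is the rate at which the load on $Y$ grows. All edges of $Y$ are tight at the end, so integration over $t$ gives
$$2c(Y)\le2\sum_{M:\ \operatorname{core}(M)\subseteq Y}y_M,$$
where the sum is over moats. The claim now follows from (C1).

Taking $A=\emptyset$ and $Y=B_j$ proves (i). It also shows that $q(X(\sigma))-c(X(\sigma))\ge\Pi$ for every valid $\sigma$.

For (ii), start with $Y=X(\sigma_1)$, $A=V(Y)$ and $B=B_1$. Properties (A1) and (A2) hold, and $\operatorname{core}(N)\subseteq A$. We alternate two operations.

*Cleaning.* While some component $C$ of some $Y[I_t]$ violates (A3), delete it from $Y$ and from $A$. This removes a pendant subtree, so (A1) is preserved. No node of $\operatorname{core}(N)$ is removed.

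Suppose that $C$ contains a node of $\operatorname{core}(M)$ for a moat $M$. That node has zero balance at time $t$. Hence $M$ was active earlier and now lies inside an inactive cluster. By (A1), $A\cap M\subseteq C$. So $M$ no longer meets $A$ after the deletion, and (A2) is preserved.

*Advancing.* Let $g=ux$ be the edge that extends $B_j$ to $B_{j+1}$, where $x$ is the new leaf. Add $g$ to $Y$ if it is absent. If this closes a cycle, let $D$ be the path in the old tree from $x$ to $B_j$. Among $\{x\}$ and the moats containing $x$, take the largest set that does not contain all of $D$. Delete an edge $g'$ of $D$ that leaves this set. The result is a tree with $B_{j+1}$ as a subtree.

By laminarity, any moat containing both ends of $g'$ contains $D$. It then contains the whole cycle, since its intersection with $B_{j+1}$ is connected. So (A1) is preserved, and (A2) is unaffected.

After each cleaning, the claim applies, and the tree follows the previous tree of the sequence. The last tree contains $X(\sigma_2)$, so we may end the sequence with $X(\sigma_2)$. ∎

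It remains to convert prizes and costs back into values of $f$.

**Lemma 9:** Fix a weighting on the path, with price $\mu$. Let $Y$ be a small tree containing a node $r$ with $q(r)>0$.

(i) We have $f(R(Y))\ge q(Y)-c(Y)-O(\delta)\mu K$.

(ii) If a large tree $Y'\ni r$ follows $Y$, one can compute in polynomial time a connected family $\mathcal F$ with $s(\mathcal F)\le K$ and
$$f(\mathcal F)\ge\mu K+q(Y)-c(Y)-O(\delta)\mu K.$$

*Proof:* For (i), let $\mathcal F=R(Y)$. For (ii), list $R(Y')$ as $o_1=r,o_2,\dots$ so that every prefix is connected. Put $\mathcal F_1=R(Y)$. Obtain $\mathcal F_j$ by adding $o_j$ to $\mathcal F_{j-1}$, and then deleting links outside $\{o_1,\dots,o_j\}$ for as long as connectivity allows. The last family contains $R(Y')$, so its size exceeds $K$. Let $\mathcal F$ be the family just before the size first exceeds $K$. Then
$$K-4L<s(\mathcal F)\le K.\tag{7}$$

In both cases, $\mathcal F$ contains all pieces of $Y$, at most $K/L$ pieces in total, and at most one object outside $Y$. We claim that all but $O(K/L)$ of its links induce a forest in the touching graph.

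In case (i), this is Lemma 3 with the pieces as terminals. In case (ii), contract the current prefix into one terminal, and let the pieces outside it be the other terminals. By Lemma 3, all but $6K/L$ of the links outside the prefix induce a forest and touch nothing in the prefix. For the links in the prefix, apply Lemma 3 to $R(Y')$, which has at most $K/L+1$ pieces. This proves the claim.

Call the links in this forest *regular*. Take $i$ from (W2), and understand "open" and "blocked" with respect to $i$. Color the forest with two colors. The unblocked links of one color touch neither each other nor any open piece. Using the better color, (1) and Lemma 1(i) give
$$f(\mathcal F)\ge\sum_{P_j\in Y,\ j\le i}p_j+\frac12\sum_{Z\text{ regular, unblocked}}f(Z).\tag{8}$$

Subtract $\mu s(\mathcal F)$ from the right side of (8), one object at a time.

- An open piece $P_j$ of $Y$ contributes $q(P_j)-90\mu\ell$.
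- A regular link $g$ of $Y$ contributes at least $-c(g)$.
- A piece $P_j$ of $Y$ with $j\ge i+2$ contributes $-\mu s(P_j)$. It is not $r$, so $Y$ contains one of its spokes, which costs at least $\mu s(P_j)$.
- Each irregular link contributes at least $-5\mu\ell$.
- The piece $P_{i+1}$ and the object outside $Y$, if present, each contribute at least $-4\mu L$.

Costs are nonnegative, and $q(P_{i+1})\le90\mu\ell$. Summing and using (2), we obtain
$$f(\mathcal F)-\mu s(\mathcal F)\ge q(Y)-c(Y)-O(\mu\ell K/L+\mu L)\ge q(Y)-c(Y)-O(\delta)\mu K.$$
This proves (i). Together with (7), it proves (ii). ∎

**Theorem 1:** Fix an integer $h\ge1$ and $0<\epsilon<1/2$. Given a connected graph $G$, a budget $K$, and a monotone submodular function $f:2^V\to\mathbb Z_{\ge0}$ with $f(\emptyset)=0$ that satisfies (1), Algorithm 1 with a suitable $\delta=\Theta(\epsilon)$ returns a connected set $S$ of $K$ nodes with
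$$f(S)\ge\Big(\frac{1-e^{-2}}2-\epsilon\Big)OPT.$$
The algorithm is deterministic. It uses $n^{h\cdot2^{O(\epsilon^{-2}\log(1/\epsilon))}}\cdot\operatorname{poly}(\log f(V))$ time and oracle calls.

*Proof:* The case $K\le K_0$ is solved exactly, so assume $K>K_0$. Every recorded family is connected and has size at most $K$. The output is therefore feasible.

Take $a$ and $W$ from Lemma 4. Since $f_{\max}\le OPT\le Kf_{\max}$, for small $\delta$ some guess $\mu_0$ satisfies
$$\Big(\frac\beta2-(C_0+1)\delta\Big)OPT\le\mu_0K\le\Big(\frac\beta2-C_0\delta\Big)OPT.$$
By Lemma 5, $\Pi>0$ on the whole path, so this guess is not abandoned. We bound the recorded value in each case, omitting an additive loss of $O(\delta)OPT$.

*Case 1.* The tree $\{r\}$ is small, since $s(r)\le4L\le K$. The sequence of Lemma 8(i) thus contains a small tree whose successor is large. Lemma 9(ii) gives value at least $\mu_0K$.

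*Case 2.* The last weighting has price $\mu_0/2$. Lemma 8(ii) with $\sigma_1=\sigma_2$, followed by Lemmas 9(i) and 5, gives value at least $\Pi\ge\beta\,OPT-\mu_0K$.

*Case 3.* Let $\mu\le\mu_0$ be the price found by Lemma 6. Lemmas 8(ii), 9(ii) and 5 give value at least
$$\mu K+\Pi\ge\beta\,OPT-\mu K\ge\beta\,OPT-\mu_0K.$$

In every case the value is at least $(\beta/2-O(\delta))OPT$. Choosing $\delta$ as a sufficiently small multiple of $\epsilon$ gives the stated ratio.

The numbers of guesses, candidates and links are all $n^{O(K_0)}$, where $K_0=h\delta^{-\delta^{-2}-2}$. The enumeration in Step 1 obeys the same bound. All other steps are polynomial in these numbers and in $\log f(V)$. ∎

The number of nodes dominated by a set satisfies (1) with $h=3$. Since $\beta/2>0.4323$, we obtain the following consequence.

**Corollary 1:** The budgeted connected dominating set problem has a deterministic polynomial-time $0.432$-approximation algorithm.

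## IV. Approximation Algorithm With an Arbitrary Hop Parameter

### A. Algorithm

When $h$ is part of the input, pieces cannot be enumerated. We use two known results instead.

*Submodular orienteering.* Theorem 3(i) of Belgi and Nutov [11], applied with unit lengths to all pairs of endpoints, gives the following. For any monotone submodular function that vanishes on $\emptyset$ and any $k$, one can find in deterministic polynomial time a walk with at most $k$ edges whose value is at least $\alpha(k)=\Omega(1/\log(k+2))$ times that of the best such walk. We take $\alpha(k)\le1$ and nonincreasing.

*Quota Steiner tree (QST).* Given nonnegative integer node profits and an attainable quota, one can find in polynomial time a tree that meets the quota with at most twice the minimum number of edges [6], [7].

---

**Algorithm 2** Algorithm for an arbitrary hop parameter

1. If $K\le h$, run the orienteering algorithm with $k=K-1$, and return its node set extended to $K$ nodes.
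2. While $f(U_{j-1})<f(V)$, run it with $k=h$ on $f(\cdot\mid U_{j-1})$. Let $P_j$ be the node set of the walk, and let $p_j=f(P_j\mid U_{j-1})$.
3. For each $j$, attach a new path of $h$ edges to one node of $P_j$. Give the far end profit $p_j$. All other nodes have profit zero.
4. Use binary search on the integer quota, accepting a quota when the QST algorithm returns at most $20K$ edges. Take the tree of the largest accepted quota, and repeatedly remove its leaves of zero profit.
5. Replace each attached path whose far end is in the tree by its walk $P_j$. Cut a depth-first tour of a spanning tree of the result into walks of at most $K$ nodes. Return the best one, extended to $K$ nodes.

---

### B. Algorithm Analysis

**Theorem 2:** Let $G$, $K$ and $f$ be as in Theorem 1, with $h$ part of the input. Algorithm 2 is deterministic, runs in time polynomial in $n$ and $\log f(V)$, and has approximation ratio $\Omega(1/\log(h+1))$.

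*Proof:* Put $\alpha=\alpha(h)$. A depth-first tour of $T^*$ has $2(K-1)$ edges. If $K\le h$, one half of the tour has value at least $OPT/2$, so Step 1 achieves the ratio $\alpha/2$.

Suppose $K>h$. The tour is covered by $b=\lceil2K/h\rceil\le3K/h$ walks of at most $h$ edges each. Call $P_j$ *near* if it touches $S^*$. Let $\Sigma_t$ be the total profit of the first $t$ near sets.

When the next near set is chosen, Lemma 1(ii) shows that $S^*$ has marginal value at least $OPT-\Sigma_t$. One of the $b$ walks has at least a $1/b$ fraction of this marginal value. Hence
$$\Sigma_{t+1}-\Sigma_t\ge\frac\alpha b\,(OPT-\Sigma_t).$$
The first $b$ near sets therefore have total profit at least $(1-e^{-\alpha})OPT\ge\alpha\,OPT/2$. If there are fewer than $b$ near sets, Lemma 1(ii), applied at the end of Step 2, shows that their total profit is at least $OPT$.

The profit node of each near set is within $3h$ edges of $T^*$. So some tree with at most $K+3hb\le10K$ edges has profit at least $\alpha\,OPT/2$. Every quota up to its profit is accepted. Step 4 thus finds at least that much profit with at most $20K$ edges.

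The replacement in Step 5 gives a connected subgraph of $G$ with at most $20K$ edges. By Lemma 1(i), its value is at least $\alpha\,OPT/2$. Its tour splits into at most 41 walks of at most $K$ nodes. By subadditivity, one of them has value at least $\alpha\,OPT/82$.

Each iteration of Step 2 adds a new node, so there are at most $n$ iterations. The running time follows. ∎

## V. Related Work

Khuller et al. [3] gave the first constant ratio for the budgeted connected dominating set problem, namely $\frac{1-1/e}{12}$ in the journal version. Lamprou et al. [4] raised it to $\frac{1-e^{-7/8}}{11}$. Xu et al. [2] treated general $h$ with the ratio $\frac{1-1/e}{2h+3}$, and Wang et al. [1] improved this to $\frac{1-1/e}{2h+2}$. Lv et al. [15] studied guarantees that also depend on the curvature of $f$.

Without assumption (1), Kuo et al. [13] and Xu et al. [14] obtained ratios of order $1/\sqrt K$. Cervenjak et al. [10] obtained $\Omega(\epsilon^3/r^\epsilon)$, where $r$ is the radius of the optimal tree. The orienteering algorithm of Belgi and Nutov [11] yields $\Omega(1/\log K)$. These ratios tend to zero as the optimal tree grows, whereas the ratio in Theorem 2 depends only on $h$.

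For additive objectives, Paul et al. [8] achieved the ratio $1/2$ for the unrooted budgeted tree problem, building on Garg [7]. Theorem 1 comes within a factor of about $1-e^{-2}$ of that guarantee. We could not use their theorem as a black box, because our prizes and costs both depend on the price, and the budget constrains the size of $R(Y)$ rather than $c(Y)$. Lemmas 6–9 supply the form of their threshold argument that is needed here.

## VI. Conclusion

For every fixed hop parameter $h$ and fixed $\epsilon>0$, connected submodular function maximization admits a polynomial-time $(\frac{1-e^{-2}}2-\epsilon)$-approximation. When $h$ is part of the input, the ratio $\Omega(1/\log(h+1))$ is attainable in polynomial time. It remains to determine the best constant between $0.432$ and $1-1/e$ for fixed $h\ge2$, and to obtain a comparable ratio with a practical running time.
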